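# THE PRECISION COMPLEXITY OF SMALL-STEP ADAM WITH KNOWN DITHER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When subtractive dither is generated from a seed, rounding errors can be computed before they are made. Anonymous (2026) proved that dithered Adam on the scalar quadratic needs cumulative precision of order $T+L^2$ to reach mean-square error $\varepsilon=2^{-L}$ at a prescribed horizon $T\ge CL$. That bound assumes that write widths are chosen causally. We determine how much of it survives when all dither is known in advance. For sufficiently small step sizes and large $L$, the optimal expected cost is $\Theta(T+L^2/\log L)$. The causal bound can therefore be beaten by a factor of order $\log\log(1/\varepsilon)$, and by no more. The construction selects gradient writes whose rounding errors cancel the optimization error. In dimension $d$, let $L=\log(d/\varepsilon)$ and let blocks of $B$ coordinates share their widths. For small step sizes and $\beta_1^2<\beta_2$, we prove a lower bound of order $d\,[T+L^2\min\{1,B/\log L\}]$ on smooth objectives, without convexity or separability. It is attained on the isotropic quadratic if $B=1$, if $B\ge\log L$, or if different widths use independent dither. In this regime, the squared-logarithmic law needs no causality assumption once $B\ge\log L$.

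## 1 INTRODUCTION

Adam stores two moment estimates alongside its parameters (Kingma & Ba, 2015). Subtractive dither allows these quantities to be stored in few bits with unbiased errors. The writer shifts the quantization grid by a random offset, and the reader reproduces that offset. A recent low-bit implementation derives the offsets from a global seed and the iteration number (Zhan et al., 2026). All future offsets are then available from the start of the run.

Anonymous (2026) measures the cost of a run by the sum of its write widths. On the scalar quadratic, that paper finds the optimal cost to be $\Theta(T+L^2)$, where $L=\log(1/\varepsilon)$. It interprets the widths as bit counts through subtractive dither, with the dither shared for free. Its lower bound, however, requires each width to be fixed before the corresponding error is known. An encoder that holds the seed is under no such constraint.

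Advance knowledge matters because the choice of a width carries information. A width of order $L$ costs order $L$ bits, and selecting it among $L$ alternatives conveys $\log L$ bits. Placing the last iterate within $\sqrt\varepsilon$ of the minimizer takes about $L/2$ bits. This suggests that $L/\log L$ expensive iterations could replace the order $L$ that causal policies need. Two obstacles stand in the way of a proof. A coarse write can erase or disrupt an earlier fine correction. In addition, the square root in Adam is singular when the stored second moment approaches zero.

**Central question.** How far can the cumulative precision of dithered Adam fall when the widths may depend on the dither of the entire run?

We make three contributions. All concern small targets and prescribed horizons $T\ge CL$.

1. **A schedule below the causal bound.** On the scalar quadratic, under the stronger step-size condition of Anonymous (2026), we obtain $x_T^2\le\varepsilon$ almost surely at expected cost $O(T+L^2/\log L)$. The policy chooses only the widths. It does not alter the dither, the rounding rule, or the optimizer.
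2. **A matching lower bound without causality.** For sufficiently small step sizes, no choice of widths improves this order. The proof counts the states that a cheap iteration can store.
3. **The dependence on block size.** For small steps and $\beta_1^2<\beta_2$, we extend the lower bound to nonseparable smooth objectives. If $B$ coordinates share each width, the accuracy term is at least of order $L^2\min\{1,B/\log L\}$ per coordinate. On the isotropic quadratic this is tight for every $B$, provided that different widths use independent dither.

### 1.1 Related Work

**Cumulative precision.** The closest work is Anonymous (2026), from which we take the recursion, the cost, and one contraction lemma. We also reuse its positive coordinates $(x,2x-m)$ and its comparison of past gradients with the second moment. Its lower bound propagates densities through maximal inequalities. This requires every error to be fresh when its width is selected, and the bound is stated for separable objectives.

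**Precision schedules.** Yan et al. (2021) and Van Dessel & Glineur (2023) allocate precision or oracle accuracy by optimizing convergence bounds. Budzinskiy et al. (2026) use error bounds for a composition of functions to decide which intermediate values to recompute accurately. These methods limit the size of errors, whereas our schedule exploits their realized values.

**Dither and random approximation.** Subtractive dither goes back to Roberts (1962). The distinction between causal and unrestricted encoders is classical in source coding (Neuhoff & Gilbert, 1982). The idea that selected random terms can approximate a target to exponential accuracy comes from random subset sum (Lueker, 1998). In our setting the terms are rounding errors, so selecting one changes the others. Our lower bound also uses the standard invariant-cone method from dynamical systems.

## 2 KNOWN DITHER AND OFFLINE PRECISION COMPLEXITY

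This section specifies the quantizer and the policy class, and then states the results.

### 2.1 Quantizer and Offline Policies

Logarithms have base two, $\|\cdot\|$ is the Euclidean norm, and arithmetic on vectors is coordinatewise. Fix $\eta,\sigma>0$, decay parameters $\beta_1,\beta_2\in(0,1)$, and error scales $r_g,r_m,r_v,r_x>0$. Put $\gamma_j=1-\beta_j$ and
$$L=\log(d/\varepsilon).$$
Constants may depend on the fixed parameters and on the initialization scale. They never depend on $\varepsilon$, $T$, $d$, or the block size.

**Definition 1 (Dither table).** A dither table assigns a sequence $(W^s_{t,i}(b))_{b\ge1}$ to each iteration $t$, write type $s\in\{g,m,v,x\}$, and coordinate $i$. Each entry is uniform on $[-1,1]$, and different sequences are independent. The table is *fully independent* if the entries within each sequence are also independent.

Dependence within a sequence is otherwise arbitrary. In particular, a write may use one dither value for all widths.

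**Writes.** A write of width $b\ge1$ has radius $\delta=r_s2^{-b}$. It rounds its input to the nearest point of the grid
$$\delta\,\big(2\mathbb Z+W^s_{t,i}(b)\big),$$
with ties rounded up. We denote this operation by $Q^s_t$. Starting from $m_0=v_0=0$, dithered Adam computes
$$
\begin{aligned}
g_t&=Q^g_t\big(\nabla f(x_{t-1})\big), & m_t&=Q^m_t(\beta_1m_{t-1}+\gamma_1g_t),\\
v_t&=\big[Q^v_t(\beta_2v_{t-1}+\gamma_2g_t^2)\big]_+, & x_t&=Q^x_t\big(x_{t-1}-\eta\,u_t(m_t,\sqrt{v_t})\big),
\end{aligned}\tag{1}
$$
where
$$u_t(m,\nu)=\frac{m}{(1-\beta_1^t)\big(\sigma+\nu/\sqrt{1-\beta_2^t}\big)}.$$

Every rounding error has magnitude at most its radius $\delta$. If the widths depend only on completed writes, each error is conditionally uniform on $[-\delta,\delta]$. For causal policies, (1) is therefore exactly the model of Anonymous (2026), in the implementation proposed there.

**Definition 2 (Offline precision complexity).** Partition the $d$ coordinates into blocks of size $B$. An *offline policy* chooses all widths $b^s_{t,i}$ as a possibly randomized function of the entire table. For each $t$ and $s$, the coordinates in a block receive the same width. We define
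$$
\mathcal C^{\rm off}_{d,B}(\varepsilon,T)=\inf\Big\{\mathbb E\sum_{t=1}^T\sum_{s,i}b^s_{t,i}\ :\ \mathbb E\|x_T\|^2\le\varepsilon\Big\},
$$
where the infimum is over offline policies.

### 2.2 Main Results

The upper bounds use condition (9) of Anonymous (2026),
$$
0<\frac\eta\sigma<\frac{1-\beta_1}{2(1+\beta_1)}.\tag{2}
$$
The lower bounds require $\eta\le\eta_0$. The threshold $\eta_0>0$ is defined in (11) and depends only on $\beta_1,\beta_2,\sigma$ and the error scales. The condition $\eta\le\eta_0$ implies (2).

**Theorem 1 (Scalar offline complexity).** *Let $d=1$, $f(x)=x^2/2$, $x_0\ne0$, and $\eta\le\eta_0$. There are $c,C>0$ such that, for every dither table, all sufficiently large $L$, and every $T\ge CL$,*
$$
c\Big[T+\frac{L^2}{\log L}\Big]\le\mathcal C^{\rm off}_{1,1}(\varepsilon,T)\le C\Big[T+\frac{L^2}{\log L}\Big].
$$
*The upper bound needs only (2) in place of $\eta\le\eta_0$.*

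The causal complexity is $\Theta(T+L^2)$ (Anonymous, 2026, Theorem 1). For $\eta\le\eta_0$ and $CL\le T\le L^2/\log L$, the ratio of causal to offline cost is thus $\Theta(\log\log(1/\varepsilon))$. Theorem 1 is the case $d=B=1$ of the next result.

**Theorem 2 (Dimension and block size).** *Write*
$$\Phi=d\,\Big[T+L^2\min\Big\{1,\frac B{\log L}\Big\}\Big].$$
*There are $c,C>0$ such that the following hold for all sufficiently large $L$ and every $T\ge CL$.*

*(a) Let $\nabla f$ be $1$-Lipschitz with $\nabla f(0)=0$, let $\|x_0\|\le R\sqrt d$ for a fixed $R$, and let $\eta\le\eta_0$. Suppose that $\beta_1^2<\beta_2$ or that $f(x)=\|x\|^2/2$. Then $\mathcal C^{\rm off}_{d,B}(\varepsilon,T)\ge c\,\Phi$ for every dither table.*

*(b) Let $f(x)=\|x\|^2/2$, let all coordinates start at the same fixed nonzero value, and assume (2). Suppose that $B=1$, that $B\ge\log L$, or that the table is fully independent. Then an offline policy of expected cost at most $C\Phi$ achieves $\|x_T\|^2\le\varepsilon$ almost surely.*

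**Bit counts.** The policy in part (b) keeps all states bounded, so a write of width $b$ occupies $b+O(1)$ bits. Recording the width itself takes $O(1+\log b)$ further bits. The upper bound therefore survives if the widths must also be stored.

## 3 A SCHEDULE THAT CANCELS THE OPTIMIZATION ERROR

This section proves Theorem 2(b) and assumes its hypotheses. Blocks evolve separately, so we consider one block and aim for $\|x_T\|_\infty\le2^{-L/2}$. The three lemmas below are proved in Appendix B. The first follows from the contraction estimate of Anonymous (2026).

**Lemma 3 (Warm start).** *There is a constant $C_0$ with the following property. For every sufficiently large integer $n$ and every $t_0\ge C_0n$, we have $\beta_1^{t_0}\le2^{-n}$, and a deterministic schedule of cost $O(t_0+n^2)$ per coordinate gives $|x_{t_0}|,|m_{t_0}|,\sqrt{v_{t_0}}\le2^{-n}$ in every coordinate, almost surely.*

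We reserve the last $k\le L$ iterations for cancellation. We apply Lemma 3 with $t_0=T-k$ and $n=Ak$, where $A$ is a large fixed integer. We then relabel iteration $t_0+j$ as $j$, keeping its original bias corrections.

**Plans.** A *plan* consists of a set $S\subseteq\{1,\dots,k\}$ and values $\bar g_j\in\mathbb R^B$ for $j\in S$. Its *ideal run* starts from the warm-start state and performs no rounding. It uses $g_j=\bar g_j$ for $j\in S$ and $g_j=x_{j-1}$ otherwise. In the rest of this section, $x_j$ refers to the ideal run of the current plan.

To describe how this run responds to a gradient error, put $a=\eta/\sigma$. Let $D_j=2\beta_1$ for $j\in S$ and $D_j=1+\beta_1$ otherwise. Define
$$
M_j=\begin{pmatrix}1-aD_j&a\beta_1\\2-(1+2a)D_j&(1+2a)\beta_1\end{pmatrix},\qquad h=\gamma_1\begin{pmatrix}a\\1+2a\end{pmatrix}.
$$
For $1\le t\le j\le k$, the response coefficients are
$$
c_S(t,j)=e_1^\top M_j\cdots M_{t+1}h,\qquad c_S(t)=c_S(t,k).
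$$

**Corrections.** Fix $p\in(0,1)$ and define levels $\rho_\ell=2^{-3n/4}p^\ell$ for $\ell\ge0$. A *correction at level $\ell$* adds an iteration $t\notin S$ to the plan. It selects a gradient width of radius $\delta_t$ and a point $\bar g_t$ of the corresponding grid such that
$$
\rho_\ell\le c_S(t)\delta_t<16\rho_\ell,\qquad\|\bar g_t-x_{t-1}\|_\infty\le\delta_t/2.\tag{3}
$$
We call $\bar g_t-x_{t-1}$ the error of the correction.

**Lemma 4 (Response to a correction).** *The coefficient $c_S(t,j)$ lies in $[2^{-O(k)},2^{O(k)}]$, depends only on $S\cap(t,j]$, and is nondecreasing in $S$. For a constant $C_1$,*
$$
c_S(t,j-1)\,c_S(j)\le C_1c_S(t),\qquad t<j\le k.\tag{4}
$$
*If $A$ and $k$ are sufficiently large, the empty plan has $\|x_k\|_\infty\le\rho_0$. Moreover, in any sequence of corrections starting from the empty plan, a correction at $t$ with error $\xi$ changes $x_j$ by a vector $\Delta x_j$ with*
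$$
\|\Delta x_j+c_S(t,j)\xi\|_\infty\le2^{-k}c_S(t,j)\|\xi\|_\infty,\qquad t\le j\le k.\tag{5}
$$

Corrections are chosen from coarse to fine, which need not be their order in time. A fine correction could therefore change the outcome of a coarse write that was planned before it. The next lemma rules this out.

Call a plan *admissible* if it is built by corrections at nondecreasing levels, all with $\rho_\ell>2^{-L/2-1}$, and with at most two corrections per level. When a level has two, the second must occur at a later iteration than the first.

**Lemma 5 (Realizing a plan).** *There is a constant $p_0\in(0,1/2]$ such that the following holds for $p\le p_0$. For every admissible plan, one can choose widths of size $O(L)$ in the last $k$ iterations so that the actual run (1) ends within $2^{-L/2-1}$ of $x_k$ in every coordinate.*

It remains to find a plan with a small endpoint.

**Proposition 6 (Finding a plan).** *There is $c_0\in(0,1/16]$ with the following property. Suppose that $B=1$, or that the table is fully independent and $B\le c_0\log L$. For large $L$, there are $k=\Theta(BL/\log L)$, with $k\le L$, and $p\le p_0$ such that, with probability at least $1-1/L$, an admissible plan satisfies $\|x_k\|_\infty\le2^{-L/2-1}$.*

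*Proof.* We condition on the warm start. Each search below maintains $\|x_k\|_\infty\le\rho_\ell$ at its current level $\ell$ and stops as soon as $\rho_\ell\le2^{-L/2-1}$.

**Case 1: a fully independent table.** Set
$$p=16L^{-1/(2B)},\qquad k=2\lceil2BL/\log L\rceil.$$
For sufficiently small $c_0$, we have $p\le\min\{p_0,L^{-1/(4B)}\}$. At most $k/2$ levels are then needed.

At level $\ell$, give each $t\notin S$ the unique radius with $4\rho_\ell\le c_S(t)\delta_t<8\rho_\ell$. Look for one such $t$ whose grid contains a point $\bar g_t$ with
$$
\Big\|\bar g_t-x_{t-1}-\frac{x_k}{c_S(t)}\Big\|_\infty\le\frac{p\rho_\ell}{2c_S(t)}.\tag{6}
$$
Its error has norm at most $2\rho_\ell/c_S(t)\le\delta_t/2$, so it is a valid correction. By (5), the new endpoint has norm at most $(p/2+2^{1-k})\rho_\ell\le\rho_{\ell+1}$.

Since $p\le1/2$ and $c_S(t)$ is nondecreasing in $S$, the radius tested at $t$ strictly decreases from one level to the next. Each level therefore inspects new table entries. Given the earlier levels, the events (6) are independent, and each has probability at least $(p/16)^B=L^{-1/2}$. There are at least $k/2$ candidates. The probability that some level fails is at most $k\exp(-k/(2\sqrt L))\le1/L$.

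**Case 2: an arbitrary table and $B=1$.** Testing one width may now reveal information about all widths of the same write. We handle this by randomizing each test with an extra correction. Set
$$k=2^{14}\lceil L/\log L\rceil,\qquad p=17/k.$$
For large $L$, at most $\lceil L/\log L\rceil$ levels are needed. Call the iterations $j>k/2$ outside $S$ the *pool*. We run trials $t=1,\dots,k/128$, each at the current level $\ell$.

1. Choose the radius with $\rho_\ell\le c_S(t)\delta_t<2\rho_\ell$. Let $\xi$ be the error made by rounding $x_{t-1}$ to this grid. The trial fails if $|\xi|>\delta_t/2$.
2. For each $j$ in the pool, choose the radius with $8\rho_\ell\le c_S(j)\delta_j<16\rho_\ell$, and put
$$
y_j(\xi)=x_{j-1}-c_S(t,j-1)\xi+\frac{x_k-c_S(t)\xi}{c_S(j)}.
$$
3. Scan the pool in order, asking whether grid $j$ has a point $\bar g_j$ within $\delta_j/k$ of $y_j(\xi)$. At the first positive answer, make the correction at $t$, then the correction at $j$, and advance one level. If all answers are negative, the trial fails.

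A failed trial leaves the plan unchanged.

We first check a successful trial. We have $c_S(t)|\xi|\le\rho_\ell$, and adding $t$ to $S$ does not change $c_S(j)$. By (4) and (5), the error $\zeta$ of the second correction satisfies
$$
\big|c_S(j)\zeta-(x_k-c_S(t)\xi)\big|\le(16/k+C_12^{-k})\rho_\ell.
$$
Hence $c_S(j)|\zeta|\le3\rho_\ell$, and (3) holds. Applying (5) to both corrections bounds the new endpoint by $(16/k+O(2^{-k}))\rho_\ell\le\rho_{\ell+1}$.

We next bound the probability of success. Before trial $t$, condition on all previous answers and on the gradient dither sequences of the iterations in $S\cup\{1,\dots,t-1\}$. This information determines the plan and all previous questions. Each question concerned a single sequence, so the pool sequences remain independent. Sequence $j$ is conditioned to avoid the set $Z_j$ on which an earlier answer about it would have been positive.

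Let $P_j$ be the unconditioned law of that sequence. Every question has $P_j$-probability $1/k$ of a positive answer, so $P_j(Z_j)\le1/128$. Let $H_j(\xi)$ be the set of sequences that answer the current question positively. Given $\xi$, the conditional probability of this answer is at least
$$
1/k-P_j(H_j(\xi)\cap Z_j).\tag{7}
$$

The error $\xi$ is uniform on $[-\delta_t,\delta_t]$ and independent of the pool. Condition on $|\xi|\le\delta_t/2$, which has probability $1/2$. Then $y_j(\xi)$ is uniform on an interval of length at least $c_S(t)\delta_t/c_S(j)\ge\delta_j/16$. For any fixed grid of spacing $2\delta_j$, at most a fraction $32/k$ of such an interval lies within $\delta_j/k$ of the grid. Since $\delta_j$ does not depend on $\xi$, Fubini's theorem gives
$$
\mathbb E_\xi\,P_j(H_j(\xi)\cap Z_j)\le\frac{32}kP_j(Z_j)\le\frac1{4k}.
$$

The pool has $N\ge k/4$ members. By Markov's inequality, with probability at least $1/2$ the quantities (7) sum to at least $N/(2k)\ge1/8$. Each trial therefore succeeds with conditional probability at least
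$$\tfrac14\big(1-e^{-1/8}\big)>\tfrac1{40}.$$
We have $128\lceil L/\log L\rceil$ trials and need at most $\lceil L/\log L\rceil$ successes. Comparison with a binomial variable and the Chernoff bound give failure probability $e^{-\Omega(L/\log L)}\le1/L$. □

*Proof of Theorem 2(b).* Lemma 3 with $t_0=T$ and $n=\lceil L\rceil$ gives a fallback schedule that reaches the target at cost $O(T+L^2)$ per coordinate. This suffices when $B>c_0\log L$.

Otherwise, the policy simulates the warm start and performs the search of Proposition 6 before the actual run begins. If the search succeeds, it uses the warm start followed by the widths of Lemma 5. This gives $\|x_T\|_\infty\le2^{-L/2}$ at cost $O(T+k^2+kL)$ per coordinate. If the search fails, it uses the fallback schedule. The expected cost per coordinate is
$$
O(T+kL)+L^{-1}O(T+L^2)=O(T+BL^2/\log L).
$$
Treating every block in this way yields $\|x_T\|^2\le d2^{-L}=\varepsilon$ almost surely. □

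## 4 THE COST OF PASSING THROUGH A COARSE STATE

This section proves Theorem 2(a) and assumes its hypotheses. An offline policy can use all early iterations to prepare a favorable state. However, a cheap iteration can store only a limited number of states. We show that, with high probability, none of them leads to the target. Both lemmas are proved in Appendix A.

**Lemma 7 (State bounds).** *There is a constant $K$, depending only on $\beta_1,\beta_2$ and the error scales, such that every run of (1) with $\eta\le\sigma\gamma_1^2/4$ satisfies*
$$
|m_{t,i}|\le K(1+\sqrt{v_{t,i}})\qquad\text{for all }t,i.\tag{8}
$$
*Every such run also satisfies $\|m_t\|_1+\|v_t\|_1\le C(1+t)^2d$.*

**Lemma 8 (Volume of successful restarts).** *There is a constant $G\ge2$ with the following property. Fix $t\le T$, the widths of all later writes, $r>0$, and $(m,v)\in\mathbb R^d\times[0,\infty)^d$. Restart (1) from $(x,m,v)$ at time $t$. Let $\phi(x)$ be the probability that this run satisfies (8) at times $t+1,\dots,T$ and has $\|x_T\|\le r\sqrt d$. Then*
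$$
\int_{\mathbb R^d}\phi(x)\,\mathrm dx\le(G^{T-t+1}r)^d.
$$

Set
$$
\alpha=\frac1{16(4+\log G)},\qquad k=\Big\lfloor\alpha L\min\Big\{1,\frac B{\log L}\Big\}\Big\rfloor.
$$
Call an array of widths *cheap* if its last $k$ iterations cost at most $kdL/8$ in total. Its earlier widths are unrestricted.

**Proposition 9 (No cheap array succeeds).** *Let $L$ be sufficiently large and $L\le T\le L^2$. With probability at least $1-2^{-dL/4}$ over the table, every cheap array gives $\|x_T\|^2>2\varepsilon$.*

*Proof.* The last $k$ iterations involve $N=4kd/B$ block widths. For a cheap array, these are positive integers with sum at most $NL/32$. The number of possible endings is therefore at most
$$
\binom{\lfloor NL/32\rfloor}{N}\le L^N\le2^{4\alpha dL}.\tag{9}
$$
Fix one ending. It contains an iteration $t>T-k$ of cost at most $dL/8$.

Condition on the dither of the two moment writes at time $t$. Whatever the earlier widths are, $m_t$ lies on its grid, and each coordinate of $v_t$ is zero or lies on its grid. A coordinate of width $b$ thus has at most $C2^b$ possible values in a unit interval. By Lemma 7, $(m_t,v_t)$ lies in an $\ell_1$ ball of radius $CT^2d$ in $\mathbb R^{2d}$. By volume comparison, this ball meets at most $(CT)^{4d}$ cubes of the unit lattice. The number of candidates for $(m_t,v_t)$ is at most
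$$
(CT)^{4d}\,2^{\sum_i(b^m_{t,i}+b^v_{t,i})}.
$$

Fix a candidate and apply Lemma 8 with $r=2^{(1-L)/2}$. The parameter grid at time $t$ is uniformly shifted. Its shift is independent of the moment grids and of all later dither. The expected number of its points from which the restarted run succeeds, in the sense of Lemma 8, is therefore
$$
\frac{\int\phi(x)\,\mathrm dx}{\prod_i2r_x2^{-b^x_{t,i}}}\le(CG^kr)^d\,2^{\sum_ib^x_{t,i}}.
$$

By Lemma 7, any run with this ending and $\|x_T\|^2\le2\varepsilon$ passes through one of these successful states. Summing over the candidates and the endings in (9) bounds the probability that some cheap array succeeds by $2^{dE}$, where
$$
E=4\alpha L+\frac L8+\alpha L\log G-\frac L2+O(\log L)=-\frac{5L}{16}+O(\log L).
$$
This is at most $-L/4$ for large $L$. □

*Proof of Theorem 2(a).* Every policy costs at least $4dT$, which proves the claim for $T>L^2$. Let $L\le T\le L^2$ and suppose that $\mathbb E\|x_T\|^2\le\varepsilon$. Markov's inequality gives $\|x_T\|^2\le2\varepsilon$ with probability at least $1/2$. By Proposition 9, the selected array is not cheap with probability at least $1/4$. The expected cost is thus at least $\max\{4dT,kdL/32\}\ge c\,\Phi$. □

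## 5 CONCLUSION

For small-step Adam on the scalar quadratic, knowing the dither lowers the accuracy term from $L^2$ to $L^2/\log L$, and this order is optimal. On the isotropic quadratic, the advantage is at most a constant factor once $\log L$ coordinates share each width. The deterministic schedule of Anonymous (2026) is then order-optimal even among offline policies.

These results are asymptotic. The construction has large constants and simulates the trajectory in advance, so we do not propose it as a training method. We have not proved the lower bound for large steps, or for dither values shared across coordinates as in Zhan et al. (2026). The upper bound for intermediate block sizes with arbitrary tables also remains open.

## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been checked by a human or a proof assistant.

## A ESTIMATES FOR THE LOWER BOUND

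### A.1 Proof of Lemma 7

We work in one coordinate. An error of type $s$ has magnitude at most $r_s/2$. Unrolling the moment recursions gives, for $j\le t$,
$$
\gamma_2\beta_2^{t-j}g_j^2\le v_t+\frac{r_v}{2\gamma_2},\qquad |m_t|\le\gamma_1\sum_{j=1}^t\beta_1^{t-j}|g_j|+\frac{r_m}{2\gamma_1}.\tag{10}
$$
If $\beta_1^2<\beta_2$, substituting the first bound into the second produces a convergent geometric series and proves (8).

For the quadratic with arbitrary $\beta_1,\beta_2$, put $\theta=1-\gamma_1/2$ and $K_0=2(r_x+r_g+r_m)/\gamma_1$. We show by induction that $|m_t|\le2|x_{t-1}|+K_0$. This holds at $t=1$. The step-size assumption gives
$$|x_{t-1}|\le|x_t|+\gamma_1|m_t|/4+r_x/2.$$
The induction hypothesis then implies $\theta|m_t|\le2|x_t|+r_x+K_0$. Since $\beta_1\le\theta^2$,
$$
|m_{t+1}|\le\theta(2|x_t|+r_x+K_0)+\gamma_1|x_t|+r_g+r_m\le2|x_t|+K_0.
$$
Now (8) follows from $|x_{t-1}|\le|g_t|+r_g/2$ and the first bound in (10) with $j=t$.

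In both cases, (8) bounds $|u_t|$ by a constant, so each parameter coordinate moves by $O(1)$ per iteration. Hence $\|g_t\|\le C(1+t)\sqrt d$. The moment recursions give $\|m_t\|_1\le C(1+t)d$ and $\|v_t\|_1\le C(1+t)^2d$. □

### A.2 Proof of Lemma 8

Define
$$
M=\frac2{\gamma_2},\qquad\kappa=\Big(1-\frac1M\Big)^{-1/2},\qquad\lambda=\max\{\beta_1,\kappa\sqrt{\beta_2}\}.
$$
Then $M>2$, $\kappa^2=2/(1+\beta_2)<2$, and $\lambda<1$. With $K$ from Lemma 7, set
$$
K_1=\frac{1+K(1+1/\sigma)}{\gamma_1\sigma\sqrt{\gamma_2}},\qquad\eta_0=\min\Big\{\frac{\sigma\gamma_1^2}4,\ \frac{(1-\lambda)^2}{12K_1}\Big\}.\tag{11}
$$
The restart state and the widths are fixed. We may therefore represent all later rounding errors as independent additive uniform variables.

*Step 1: Removing the singularity.* Consider a second-moment write with radius $\delta$, input $y\ge0$, and error $\xi$. Separating the cases $y\le M\delta$ and $y>M\delta$ shows that, for every measurable $F\ge0$,
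$$
\mathbb EF([y+\xi]_+)\le F(0)+\frac1{2\delta}\int_0^{(M+1)\delta}F(z)\,\mathrm dz+\frac{\mathbf 1_{\{y>M\delta\}}}{2\delta}\int_{-\delta}^{\delta}F(y+z)\,\mathrm dz.\tag{12}
$$
The right side integrates $F(\psi(y))$ against a measure on partially defined maps $\psi$, where undefined values contribute zero. This measure has mass $(M+5)/2$ and does not depend on $y$. Each map is either constant, or a translation by at most $\delta$ with domain $y>M\delta$. On its domain, each map satisfies
$$
\big|\sqrt{\psi(y)}-\sqrt{\psi(y')}\big|\le\kappa\big|\sqrt y-\sqrt{y'}\big|.\tag{13}
$$
For translations, this follows from $\psi(y)\ge(1-1/M)y$.

Apply (12) to all $d(T-t)$ second-moment writes. Let $\omega$ collect the chosen maps and the errors of the other writes. We obtain
$$\phi(x)\le\int\mathbf 1_{\{x\in A_\omega\}}\,\mu(\mathrm d\omega),$$
where $\mu$ is independent of $x$ and has mass $((M+5)/2)^{d(T-t)}$. Here $A_\omega$ is the set of $x$ for which the run specified by $\omega$ is defined, satisfies (8) after time $t$, and ends in the target ball.

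*Step 2: An invariant cone.* Fix $\omega$ and compare the runs from two points of $A_\omega$. Write $\nu_j=\sqrt{v_j}$, let $\Delta$ denote the difference between the runs, and put
$$X_j=\|\Delta x_j\|,\qquad Y_j=\|\Delta m_j\|+\|\Delta\nu_j\|.$$
Smoothness gives $\|\Delta g_j\|\le X_{j-1}$. In each coordinate, the square root of the second-moment input is the Euclidean norm of $(\sqrt{\beta_2}\,\nu_{j-1},\sqrt{\gamma_2}\,g_j)$. The triangle inequality and (13) yield
$$
Y_j\le\lambda Y_{j-1}+3X_{j-1}.
$$
In each coordinate, (8) also gives
$$
|u_j(m,\nu)-u_j(m',\nu')|\le\frac{|m-m'|}{\gamma_1\sigma}+\frac{|m'|\,|\nu-\nu'|}{\gamma_1\sigma\sqrt{\gamma_2}\,(\sigma+\nu')}\le K_1\big(|m-m'|+|\nu-\nu'|\big).
$$
Hence $X_j\ge X_{j-1}-\eta K_1Y_j$.

Put $H=6/(1-\lambda)$. If $Y_{j-1}\le HX_{j-1}$, these bounds and (11) imply
$$
Y_j\le\frac{1+\lambda}2HX_{j-1},\qquad X_j\ge\frac{1+\lambda}2X_{j-1}.
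$$
In particular, $Y_j\le HX_j$. Since $Y_t=0$, induction gives $X_T\ge2^{-(T-t)}X_t$.

*Step 3: Volume.* Both runs end in the target ball, so $A_\omega$ has diameter at most $2^{T-t+1}r\sqrt d$. A ball of radius $z\sqrt d$ in $\mathbb R^d$ has volume at most $(5z)^d$. Integrating over $\omega$ proves the lemma with $G=5(M+5)$. □

## B ANALYSIS OF THE SCHEDULE

### B.1 Proof of Lemma 3

We use the following form of Lemma 4 of Anonymous (2026). On the scalar quadratic, suppose that $\eta/\sigma<2(1-\beta_1)/(1+\beta_1)$, which follows from (2). There are constants $b_0$, $C$, and $q<1$ such that every causal policy with all widths at least $b_0$ satisfies, almost surely,
$$
v_t\le C,\qquad N_t\le C,\qquad N_t\le qN_{t-1}+C\max_{s\in\{x,g,m\}}2^{-b^s_t}.
$$
Here $N_t^2=x_t^2+\beta_1(\widehat m_t-x_t)^2$, with $\widehat m_t=m_t/(1-\beta_1^t)$ and $\widehat m_0=0$.

Choose an even integer $C_0$ with $\max\{q,\beta_1,\beta_2\}^{C_0/2}\le1/8$. Give all four writes width $3n$ in the last $C_0n$ iterations up to $t_0$, and width $b_0$ before that. The cost is $O(t_0+n^2)$.

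Throughout the second half of the final stretch, we have $N_t=O(2^{-3n})$, and hence $|x_t|+|m_t|+|g_t|=O(2^{-3n})$. The second-moment recursion over that half gives $v_{t_0}=O(2^{-3n})$. These bounds imply the lemma for large $n$. □

### B.2 Proof of Lemma 4

The constants in $O(k)$ below do not depend on $A$.

*Step 1: The coefficients.* Under (2), both possible matrices $M_j$ have strictly positive entries. The matrix for $j\in S$ is entrywise at least the other one. This proves the size bounds and monotonicity, and the dependence on $S\cap(t,j]$ is immediate from the definition.

Choose $C_1$ so that $M_je_1\ge h/C_1$ entrywise for both matrices. Since $M_{j-1}\cdots M_{t+1}h\ge c_S(t,j-1)e_1$, multiplying by $e_1^\top M_k\cdots M_j$ gives (4).

*Step 2: Linearization.* We work in one coordinate with state $(x,m,\nu)$, where $\nu=\sqrt v$. After an ideal iteration, the state is bounded by a constant times the sum of the sizes of the previous state and of any prescribed gradient. The empty plan therefore has all states bounded by $2^{-n+O(k)}$, which is at most $\rho_0$ for large $A$.

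Call a plan *small* if all its prescribed values have magnitude at most $2^{-n/2}$. The states of a small plan lie in a box of radius $\tau=2^{-n/2+O(k)}\le1$. Write
$$\eta\,u_j(m,\nu)=am+w_j(m,\nu).$$
On this box, $\partial_mw_j=O(\beta_1^{t_0}+\nu)$ and $\partial_\nu w_j=O(|m|)$. Thus $w_j$ is $O(\tau)$-Lipschitz.

Suppose that a correction at $t$ with error $\xi$ turns one small plan into another. The two runs agree before time $t$. The ideal iteration has a fixed Lipschitz constant in $(x,m,\nu,g)$ on the unit box, so all later differences are at most $2^{O(k)}|\xi|$.

If the terms $w_j$ were absent, the difference in the coordinates $(x,2x-m)$ would equal $-h\xi$ at time $t$. It would then be multiplied by $M_j$ at each later time $j$. The terms $w_j$ change this result by at most $2^{-n/2+O(k)}|\xi|$. Since $n=Ak$ and $c_S(t,j)\ge2^{-O(k)}$, this proves (5) for large $A$.

*Step 3: All plans are small.* By (3), every correction has radius at most $2^{-3n/4+O(k)}$. As long as the plans are small, (5) shows that each correction moves every $x_j$ by at most $2^{-3n/4+O(k)}$. There are at most $k$ corrections. The next prescribed value therefore has magnitude at most $(k+1)2^{-3n/4+O(k)}\le2^{-n/2}$, and the claim follows by induction. □

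### B.3 Proof of Lemma 5

*Step 1: Planned values keep their rounding cells.* Suppose that iteration $j$ was added at level $\ell$ to a plan with set $S'$. At that moment, $\|\bar g_j-x_{j-1}\|_\infty\le\delta_j/2$. A subsequent correction at $t$ affects $x_{j-1}$ only if $t<j$. By admissibility, its level $\ell'$ then exceeds $\ell$.

Let $S\supseteq S'$ be the set just before that correction. By (3), (4), (5), and monotonicity, it moves $x_{j-1}$ by at most
$$
c_S(t,j-1)\delta_t\le\frac{C_1c_S(t)\delta_t}{c_S(j)}\le\frac{16C_1\rho_{\ell'}}{c_{S'}(j)}\le16C_1p^{\ell'-\ell}\delta_j.
$$
With at most two corrections per level, the total movement is at most $32C_1p\,\delta_j/(1-p)$. Choose $p_0\le1/2$ so that this is at most $\delta_j/4$. The final plan then satisfies
$$
\|\bar g_j-x_{j-1}\|_\infty\le\tfrac34\delta_j\qquad\text{for every }j\text{ in the plan}.\tag{14}
$$

*Step 2: The actual run follows the ideal run.* By (3), admissibility, and $k\le L$, every planned radius lies between $2^{-O(L)}$ and $2^{-3n/4+O(k)}$. The planned widths are therefore positive integers of size $O(L)$. Use them for the planned gradient writes. Give every other write in the last $k$ iterations the width $\lceil C_2L\rceil$, where $C_2$ is a large constant.

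Suppose that all planned writes so far have returned their values $\bar g_j$. We have $|\sqrt{[y+\xi]_+}-\sqrt y|\le\sqrt{|\xi|}$ for $y\ge0$. While both runs remain in the unit box, each iteration therefore multiplies their discrepancy in $(x,m,\sqrt v)$ by at most a constant and adds $O(2^{-C_2L/2})$. The discrepancy is at most $2^{-C_2L/2+O(k)}$.

For large $C_2$, this keeps both runs in the unit box, and it is smaller than $2^{-L/2-1}$ and every $\delta_j/4$. By (14), the input of the next planned write is at distance less than $\delta_j$ from $\bar g_j$ in every coordinate. The grid spacing is $2\delta_j$, so that write returns $\bar g_j$. Induction over the $k$ iterations completes the proof. □
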